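# A Characterization of the Hard Cases for the Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exact arithmetic, the Conjugate Gradient (CG) method reduces the $A$-norm of the error for a positive definite system $Ax=b$ by a factor $\varepsilon$ within about $\frac12\sqrt\kappa\log(2/\varepsilon)$ steps. This paper determines the matrices that really need so many. For every spectrum, and for the worst right-hand side, we bound the number of steps from above and below by a sum over the intervals on which the eigenvalues are scarcer or more clustered than Chebyshev nodes. The bounds give the logarithm of the gain over the classical count, up to absolute multiplicative and additive constants. They also give a necessary and sufficient condition for the classical count to be asymptotically exact, as $\varepsilon\to0$ and the count tends to infinity. This last condition is extended to an arbitrary given right-hand side.

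## 1 Introduction

In 1963, Meinardus [18] showed that $k$ steps of CG reduce the $A$-norm of the error at least by the factor $1/\cosh k\tau$, where $\tau=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and $\kappa$ is the condition number of $A$. The tolerance $\varepsilon=1/\cosh L$ is therefore met in fewer than $k_0+1$ steps, where $k_0=L/\tau$. Often far fewer steps suffice. It has long been believed that the matrices which gain little are those whose eigenvalues resemble Chebyshev nodes. Li [16] quantified this for Frank's matrix [12] and for the one-dimensional model problem, and gave in [17] systems that stay close to Meinardus' bound at all steps. But what resemblance is needed, and are there other hard cases?

The worst-case error is a polynomial min-max value on the spectrum [13]. Most estimates of this value are upper bounds, for instance those that remove outlying eigenvalues [2, 3]. Beckermann and Kuijlaars [4, 5] found its root asymptotics when the eigenvalues have a limit distribution, satisfy a separation condition, and the step number is proportional to the dimension. Lower bounds for general algorithms [10] concern the worst matrix of a given condition number. To our knowledge, no geometric criterion has been available that decides, for an arbitrary spectrum and uniformly in $\kappa$ and $\varepsilon$, whether the step count is of order $k_0$.

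In this paper we give one. We call an interval *thin* if its eigenvalues fail to match the Chebyshev nodes of degree $k$ in number or in spread, and we let $D(k)$ be a weighted sum of the squared lengths of the thin dyadic intervals. If $L\ge1$ and the worst right-hand side needs $K\ge2$ steps, then
$$
\frac{\Phi}{C}-C\le\log\frac{k_0}{K}\le C\Phi+C,\qquad \Phi=\inf_{0<k\le k_0}\Big\{\log\frac{k_0}{k}+D(k)\Big\}, \tag{1.1}
$$
with an absolute constant $C$. Nothing is assumed about the dimension, distribution or separation of the eigenvalues. Moreover, the Chebyshev density is the exact threshold. As $L,k_0\to\infty$, we have $K/k_0\to1$ if and only if $D((1-\eta)k_0)\to0$ for each small $\eta>0$. The latter equivalence also holds for any given $b$, once thinness is measured by a local weighted Vandermonde determinant.

The form of the criterion comes from harmonic analysis. The weighted sum is that of Beurling and Malliavin [7]. Pairing a density condition with an energy condition is Poltoratski's idea, from his solutions of the gap and type problems [19, 20]. Those theorems concern the convergence of series attached to unbounded sets, and we do not use them. For a fixed set of positive capacity, the limit $L\to\infty$ leads to the Green function, whose optimal boundary behavior is studied in [1, 6, 8, 9], and to the regular measures of [21]. A finite spectrum has capacity zero. Our proof compares an area inequality for a comb map with an integral of Benedicks' type [6], one interval at a time.

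Section 2 sets up the framework, and Section 3 proves the local estimates. The main result is Theorem 4.1 in Section 4, which treats the worst right-hand side. Section 5 treats a given right-hand side, and Section 6 contains concluding remarks.

**Notation.** $A$ is Hermitian positive definite with $\kappa=\lambda_{\max}/\lambda_{\min}>1$. Arithmetic is exact, $x_0=0$, and $L\ge1$. A *dyadic interval* is $I=[i2^j\pi,(i+1)2^j\pi]$ with integers $i\ge0$ and $j$. Its length is $|I|$ and its right endpoint is $t_I$. We write $z=x+iy$. The positive constants $c,C$ may change from line to line. They depend only on the small parameters $\eta,\delta$, unless stated otherwise.

## 2 A framework to count CG steps for any spectrum

Let $\Pi_\lambda$ be the eigenprojectors of $A$, and let $\mu$ be the probability measure with masses $\|\Pi_\lambda b\|_2^2/(\lambda\,b^*A^{-1}b)$. The relative $A$-norm error at step $k$, and its maximum over $b$ [13], are
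$$
\min_p\Big(\int p^2d\mu\Big)^{1/2}\qquad\text{and}\qquad \min_p\max_{\lambda\in\operatorname{spec}A}|p(\lambda)|, \tag{2.1}
$$
where $p$ is real, $\deg p\le k$ and $p(0)=1$. Let $K_b$ and $K$ be the first steps at which these are at most $\varepsilon=1/\cosh L$. Then $1\le K_b\le K<k_0+1$.

We describe eigenvalues by their angles, extended periodically:
$$
\lambda(z)=\frac{\lambda_{\max}+\lambda_{\min}}2-\frac{\lambda_{\max}-\lambda_{\min}}2\cos z,\qquad X=\{t\ge0:\lambda(t)\in\operatorname{spec}A\}.
$$
Note that $\lambda(i\tau)=0$. The *spread* of $t_1,\dots,t_m\in I$ is the geometric mean of the numbers $|t_i-t_j|/|I|$, $i\ne j$. By averaging logarithms, a set has subsets of every smaller size $\ge2$ whose spread is at least its own. The Chebyshev angles $j\pi/k$ put about $k|I|/\pi$ points in $I$, and their spread tends to $e^{-3/2}>1/5$ as $k|I|\to\infty$.

For real $k>0$, put $m=\lfloor k|I|/\pi\rfloor$. Call $I$ **$k$-thin** if $m\ge2$ and $X\cap I$ does not contain $m$ points of spread at least $1/5$. Define
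$$
\boxed{\,D(k)=\sum_{I\text{ dyadic and }k\text{-thin}}\frac{|I|^2}{t_I^2+(L/k)^2}\,} \tag{2.2}
$$
This quantity lies in $[0,\infty]$ and is nondecreasing in $k$.

Short intervals contribute little to such sums. The dyadic intervals with $t_I\le Y$ and $|I|\le\rho$ have $\sum|I|^2\le2\rho Y$. So, for $\sigma>0$ and a nondecreasing function $\rho$,
$$
\sum_{|I|\le\rho(t_I)}\frac{|I|^2}{t_I^2+\sigma^2}\le8\sum_{j\ge0}\frac{\rho(2^j\sigma)}{2^j\sigma}. \tag{2.3}
$$

Call a real polynomial $P$ of degree $d\ge1$ *oscillating* if $(-1)^jP(s_j)\ge1$ at some points $\lambda_{\min}\le s_0<\dots<s_d\le\lambda_{\max}$. We recall its classical comb representation; see [11].

For $w\in[-1,1]$, all roots of $P=w$ lie in $[\lambda_{\min},\lambda_{\max}]$. Thus $f(z)=P(\lambda(z))$ omits $[-1,1]$ in the upper half-plane. There $f=\cos\Theta$, where $\Theta$ is analytic, continuous up to $\mathbb R$, has $\operatorname{Im}\Theta>0$, and is purely imaginary on the imaginary axis. The function
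$$
v(z)=\operatorname{Im}\Theta(z)=\frac1\pi\int_0^\pi\log|2f(z)-2\cos s|\,ds
$$
extends by this formula to a continuous subharmonic function on $\mathbb C$. It is even in $x$ and in $y$, and $2\pi$-periodic.

Each $f-\cos s$ is a constant times a product of factors $\sin\frac{z-t}2$ with $t$ real. Hence $\operatorname{Re}\Theta'=\partial_yv>0$ for $y>0$, and $\Theta$ is injective. Since $v-d|y|$ is bounded,
$$
\frac{v(x+iy)}y=d+\frac1\pi\int_{\mathbb R}\frac{v(t)\,dt}{(t-x)^2+y^2},\qquad \Theta(z)=zd+\frac z\pi\int_{\mathbb R}\frac{v(t)\,dt}{t^2-z^2}, \tag{2.4}
$$
and $\Theta(z)-zd$ is bounded and periodic.

On $\mathbb R$ we have $v=\operatorname{arccosh}\max(1,|f|)$. The function $\operatorname{Re}\Theta$ is nondecreasing, with values $0$ at $0$ and $\pi d$ at $\pi$. The Riesz measure $\nu=\Delta v/2\pi$ has distribution function $\operatorname{Re}\Theta/\pi$, and $v=0$ on its support.

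The set $\{t\in\mathbb R:|f(t)|\ge1\}$ is the union of the *gaps*
$$
G_j=\{t\in\mathbb R:\operatorname{Re}\Theta(t)=j\pi\},
$$
which are closed intervals or points. The angle of $s_j$ lies in $G_j$. Because $f'$ has exactly one zero between consecutive zeros of $f$, a gap contains at most one positive local maximum of $v$.

Finally, put $a(y)=v(iy)/y$. Then $a(y)$ is nonincreasing with limit $d$, $ya(y)$ is increasing, and $P(0)=\cosh(\tau a(\tau))$. Given $\sigma>0$, set
$$
M=v(i\sigma),\quad Q=\log\frac{a(\sigma)}d,\quad F(z)=\log\frac{\Theta(z)+iM}{z+i\sigma},\quad r(t)=\sqrt{t^2+\sigma^2},\quad r_I=r(t_I).
$$
For $\sigma=\tau$, the number $Q$ is the logarithm of the gain of $P$ over the Chebyshev polynomial. The next lemma estimates $Q$ in two ways. Part (b) is an area-theorem argument; for an unweighted relative, see [14].

**Lemma 2.1** *(a) We have $\int_0^\infty v\omega\,dt=\frac\pi2Q$ for a weight $\omega$ which satisfies, with $r=r(t)$,*
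$$
\frac1{2a(r)r^2}\le\omega(t)\le\min\Big\{\frac2{a(r)r^2},\frac1{r^2d}\Big\}.
$$

*(b) $\iint_{x,y>0}|F'|^2\le\frac\pi2Q$.*

*(c) If $x,y\ge0$, $|z|\le2r$, $r\ge\sigma$ and $0<\gamma\le1$, then*
$$
|\Theta(z)+iM|\le|zd+iM|+4\gamma rd+C\gamma^{-2}(a(r)-d)r.
$$
*In particular, $|\Theta(z)+iM|\le Ca(r)r$.*

*Proof:* (a) Differentiate (2.4) at $x=0$ and integrate $-a'/a$ over $(\sigma,\infty)$. This gives the identity with
$$
\omega(t)=\int_\sigma^\infty\frac{2y\,dy}{(t^2+y^2)^2a(y)}.
$$
The upper bounds follow from $a(y)\ge a(\sqrt{t^2+y^2})\ge a(r)r/\sqrt{t^2+y^2}$ and from $a(y)\ge d$. For the lower bound, integrate only over $y\ge r$, where $a(y)\le a(r)$.

(b) Put $\zeta=z+i\sigma$ and $w=\log(\Theta+iM)$. Integrate
$$
|F'|^2=|\zeta|^{-2}+|w'|^2-2\operatorname{Re}(w'/\bar\zeta)
$$
over $\{y>0,\ |\zeta|<T\}$ and let $T\to\infty$. The first term gives $\pi\log\frac T{2\sigma}+o(1)$. The map $\Theta+iM$ takes the region injectively into $\{\operatorname{Im}W>M,\ |W|<Td+O(1)\}$. So the second term gives at most $\pi\log\frac{Td}{2M}+o(1)$.

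In polar coordinates for $\zeta$, the integral of $\operatorname{Re}(w'/\bar\zeta)$ becomes that of the radial derivative of $\operatorname{Re}w$. By Poisson's formula it equals
$$
\pi\log(Td)-\int_{\mathbb R}\frac{\sigma\log|\Theta(t)+iM|}{t^2+\sigma^2}\,dt+o(1)=\pi\log\frac{Td}{2M}+o(1).
$$
The integral of $|F'|^2$ over the half-plane is therefore at most $\pi\log\frac M{\sigma d}=\pi Q$. The two quadrants contribute equally.

(c) If $\operatorname{Im}z'\ge\gamma r$ and $|z'|\le4r$, then $|t^2-z'^2|\ge c\gamma^2(t^2+r^2)$. By (2.4),
$$
|\Theta(z')-z'd|\le C\gamma^{-2}(a(r)-d)r.
$$
Now $v$ increases in the direction $i$, and $\operatorname{Re}\Theta+v$ increases in the direction $1+i$. Compare $z$ with $z+i\gamma r$ and with $z+(1+i)\gamma r$, and use $v(z)\ge yd$. We obtain $0\le v(z)\le yd+e$ and $0\le\operatorname{Re}\Theta(z)\le xd+e$, where $e=2\gamma rd+C\gamma^{-2}(a(r)-d)r$. This proves the first bound. For the second, take $\gamma=1$ and use $M\le a(r)r$. ∎

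Call a dyadic interval *$B$-heavy* if $\int_Iv\ge Ba(r_I)|I|^2$. Since $v$ is bounded on $\mathbb R$, these intervals have bounded lengths.

**Lemma 2.2** *For every $B>0$, the sum of $|I|^2/r_I^2$ over all $B$-heavy intervals is at most $CQ/B$.*

*Proof:* For a heavy interval, $|I|^2/r_I^2\le B^{-1}\int_Iv/(a(r_I)r_I^2)$.

First consider the intervals $[0,t_I]$ with $t_I>\sigma$. Over those that contain a given $t$, the sum of $1/r_I$ is at most $C/r(t)$. Since $ra(r)$ increases, the sum of $1/(a(r_I)r_I^2)$ is at most $C\omega(t)$. So these intervals contribute at most $CB^{-1}\int_0^\infty v\omega$.

On every other dyadic interval, $r(t)\ge r_I/2$. Take the maximal heavy intervals of this kind. All dyadic subintervals of such an $I$ together contribute at most $8|I|^2/r_I^2\le16B^{-1}\int_Iv\omega$. Now use Lemma 2.1(a). ∎

## 3 Local estimates

Throughout this section, $P$ is oscillating of degree $d$ and $0<\eta\le1/2$. We first show that where $v$ is small, the gaps are numerous and well spread.

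**Lemma 3.1** *There are $c,C$ with the following property. Suppose that $|I|d\ge C$ and $I$ is not $c$-heavy. If $2\le m\le(1-\eta)|I|d/\pi$, then $I$ contains $m$ gaps whose mutual distances have geometric mean at least $e^{-1.55}|I|$.*

*Proof:* It suffices to treat the largest $m$. Put $\delta=\eta/4$ and cut $I$ into $N$ equal pieces of length $\ell$, where $N$ will depend only on $\eta$. Consider a piece $J$ with center $x_0$, and its concentric subinterval $J'$ of length $(1-\delta)\ell$. Put $\alpha=v(x_0+i\ell)/\ell$. By (2.4), $\alpha\ge d$. Also $\alpha\ge a(r_I)/3$, because $(t-x_0)^2+\ell^2\le3(t^2+r_I^2)$.

Choose a smooth $0\le\phi\le1$ supported in $J'$, with $\int\phi\ge(1-2\delta)\ell$ and $|\phi''|\le C\ell^{-2}$. Letting $y\downarrow0$ in $\int\phi\,\partial_yv\,dx$ gives
$$
\pi\int\phi\,d\nu=d\int\phi+\int v\psi,\qquad \psi(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\phi(x)-\phi(t)}{(x-t)^2}\,dx .
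$$
Here $|\psi|\le C/\ell$ everywhere, and $\psi(t)\ge\frac1{2\pi}\big(\int\phi\big)/((t-x_0)^2+\ell^2)$ outside $J$. Thus
$$
\pi\nu(J')\ge\frac{d+\alpha}2\int\phi-\frac C\ell\int_Jv\ge(1-3\delta)\frac{d+\alpha}2\,\ell,
$$
provided that $c$ is small in terms of $N$ and $\delta$. The interval $J'$ contains $q\ge\nu(J')-1$ whole gaps. If $\ell d$ is large, then $q\ge\lceil m/N\rceil\ge2$ and $q-1\ge\alpha\ell/20$.

Let $e_i$ be the right endpoint of one such gap $G_i$. For $j>i$, the unit mass of $\nu$ between $G_{j-1}$ and $G_j$ lies within $\operatorname{dist}(G_i,G_j)$ of $e_i$. By Jensen's formula,
$$
\sum_{j>i,\ G_j\subset J'}\log\frac\ell{\operatorname{dist}(G_i,G_j)}\le\int\log^+\frac\ell{|t-e_i|}\,d\nu(t)\le\max_{|z-e_i|=\ell}v(z)\le C\alpha\ell .
$$
The last step uses monotonicity in $|y|$ and Harnack's inequality at height $\ell$. So the mean of $\log(\ell/\mathrm{dist})$ over the pairs of gaps in $J'$ is at most an absolute constant.

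From each piece, select $\lceil m/N\rceil$ gaps with no larger mean. Over all selected pairs, the mean of $\log(|I|/\mathrm{dist})$ is at most
$$
\frac{\log N+C}N+\frac1{N(N-1)}\sum_{1\le i\ne j\le N}\log\frac N{|i-j|-1+\delta}.
$$
As $N\to\infty$, this tends to $-\int_0^1\!\int_0^1\log|s-t|\,ds\,dt=3/2$. Fix $N$ so that it is below $1.55$, and pass to a subset of $m$ gaps. ∎

In the other direction, if $v$ is large on average but small at many well spread points, then $\Theta$ has a large Dirichlet integral. The constant $\pi$ below is what makes the Chebyshev density the exact threshold. Let $S_I$ be the upper half-disc with diameter $I$.

**Lemma 3.2** *For $0<\delta<1/10$ there are $c_1,m_0$ with the following property. Let $h>0$ be the mean of $v$ on $I$. Suppose that $I$ contains $m\ge m_0$ points of spread at least $1/10$, over which the mean of $v$ is at most $\delta^2h$. Then*
$$
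\mathcal E:=\iint_{S_I}|\Theta'|^2\ge\min\{c_1h^2,\ (1-6\delta)\pi mh\}.
$$

*Proof:* Rescale so that $I=[-1,1]$, and suppose $\mathcal E<c_1h^2$. In the unit disc write $v=H-U$, where $H\ge0$ is harmonic and $U$ is the Green potential of $\nu$. The two parts are orthogonal in the Dirichlet inner product, and $U=H$ on the support of $\nu$. So
$$
2\mathcal E=\|\nabla H\|_2^2+2\pi\int_IU\,d\nu=\|\nabla H\|_2^2+2\pi\int_IH\,d\nu. \tag{3.1}
$$
The Green kernel is positive definite and at most $\log(2/|s-t|)$. Hence any positive measure $\varrho$ on $I$ satisfies
$$
\Big(\int U\,d\varrho\Big)^2\le\frac{\mathcal E}\pi\iint\log\frac2{|s-t|}\,d\varrho(s)\,d\varrho(t). \tag{3.2}
$$
The power series of $H$ gives $|H(x)-H(0)|^2\le\frac{2\mathcal E}\pi\log\frac1{1-x^2}$. Together with (3.2) for Lebesgue measure, this yields $|H(0)-h|\le C\sqrt{\mathcal E}$.

If $q$ of the given points lie in an interval of length $\gamma$, then $q(q-1)\log(2/\gamma)\le m^2\log10$. Fix $\gamma=\gamma(\delta)$ so that this forces $q\le\delta m+1$, and put $I'=[-1+\gamma,1-\gamma]$. For small $c_1$ we have $H\ge(1-\delta)h$ on $I'$.

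At least $(1-3\delta)m-2$ of the points lie in $I'$ and have $v\le\delta h$. List them as $t_1<t_2<\cdots$. Let $\mathcal J$ be the set of $i$ such that $v\le\delta h$ on all of $[t_i,t_{i+1}]$. Let $\varrho$ be the sum of the uniform probability measures on these intervals.

For $i\le j$, the mean of $\log|s-t|$ over $[t_i,t_{i+1}]\times[t_j,t_{j+1}]$ is at least $\log(t_{j+1}-t_i)-3/2$. For $i=j$ this is an equality. For $i<j$, use $t-s\ge\min(u_1,u_2)(t_{j+1}-t_i)$, where $u_1,u_2$ are the independent uniform relative distances from the inner endpoints. So the double integral in (3.2) is at most $4m^2$. Since $U\ge(1-2\delta)h$ on the support of $\varrho$, we get $|\mathcal J|\le\delta m$ if $c_1$ is small.

Each remaining interval $(t_i,t_{i+1})$ contains a positive local maximum of $v$, and these maxima lie in different gaps. Therefore $\nu(I')\ge(1-4\delta)m-4\ge(1-5\delta)m$ for large $m$. By (3.1), $\mathcal E\ge\pi(1-\delta)h\,\nu(I')$. ∎

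We now add up these local estimates.

**Lemma 3.3** *There are $\beta\in(0,\eta]$ and $C$ with the following property. Let $k>0$, and let $\mathcal T$ be a family of dyadic intervals. Suppose that every dyadic $I\notin\mathcal T$ with $m=\lfloor k|I|/\pi\rfloor\ge10$ contains $m$ points of spread at least $1/10$, over which the mean of $v$ is at most $4|I|d$. Suppose also that*
$$
\text{(i) } d\le(1-\eta)k\ \text{ and }\ a(\sigma)\le(1+\beta)d,\qquad\text{or}\qquad\text{(ii) } a(\sigma)\le\beta k .
$$
*Then*
$$
Q\le C\Big(\sum_{I\in\mathcal T}\frac{|I|^2}{r_I^2}+\frac1{k\sigma}\Big).
$$

*Proof:* Put $\delta=\eta/100$. We shall take $B$ large and $\beta$ small in terms of $\eta$. Until the last step, constants do not depend on $B$ or $\beta$.

The maximal $B$-heavy intervals have disjoint interiors and cover $\{t\ge0:v(t)>0\}$. Let $I$ be one of them, and write $a_I=a(r_I)$. Its parent is not heavy, so
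$$
Ba_I|I|^2\le\int_Iv\le4Ba_I|I|^2. \tag{3.3}
$$
Lemma 2.1(c) gives $v\le Ca_Ir_I$ on $I$, whence $|I|\le Cr_I/B$. For large $B$ it follows that $|z+i\sigma|=(1+O(1/B))r_I$ on $S_I$, and that
$$
\omega\le\min\Big\{\frac3{a_Ir_I^2},\ \frac{1+\delta}{r_I^2d}\Big\}\quad\text{on }I. \tag{3.4}
$$

Call $I$ *bad* if $I\in\mathcal T$ or $\lfloor k|I|/\pi\rfloor<\max(m_0,1/\delta)$, and *good* otherwise. Let $\Sigma_{\rm bad}$ and $\Sigma_{\rm good}$ be the corresponding sums of $\int_Iv\omega$. By (3.3), (3.4) and (2.3),
$$
\Sigma_{\rm bad}\le CB\Big(\sum_{I\in\mathcal T}\frac{|I|^2}{r_I^2}+\frac1{k\sigma}\Big). \tag{3.5}
$$

On a good interval, $h\ge Ba_I|I|\ge B|I|d$. So Lemma 3.2 applies once $B\ge4/\delta^2$, and gives
$$
\mathcal E\ge\min\{c_1Ba_I,(1-7\delta)k\}\int_Iv.
$$
Apply $|u-u'|^2\ge(1-\delta)|u|^2-|u'|^2/\delta$ to $F'=\Theta'/(\Theta+iM)-1/(z+i\sigma)$. With (3.3), this gives
$$
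\iint_{S_I}|F'|^2\ge\left[\frac{(1-\delta)\min\{c_1Ba_I,(1-7\delta)k\}}{\max_{S_I}|\Theta+iM|^2}-\frac C{\delta Ba_Ir_I^2}\right]\int_Iv.
$$

In case (i), Lemma 2.1(c) with $\gamma=\delta/10$ gives $|\Theta+iM|\le(1+\delta)r_Id$ on $S_I$, for large $B$ and small $\beta$. Since $k\ge(1+\eta)d$, the bracket is at least $[(1-10\delta)(1+\eta)-\delta]/(r_I^2d)$.

In case (ii), use $|\Theta+iM|\le Ca_Ir_I$ and $k\ge a_I/\beta$. The bracket is at least $6/(a_Ir_I^2)$ for large $B$ and small $\beta$.

In both cases, (3.4) yields
$$
\iint_{S_I}|F'|^2\ge(1+\eta/2)\int_Iv\omega .
$$
The half-discs are disjoint. By Lemma 2.1(a) and (b),
$$
(1+\eta/2)\Sigma_{\rm good}\le\tfrac\pi2Q=\Sigma_{\rm good}+\Sigma_{\rm bad}.
$$
Thus $\frac\pi2Q\le(1+2/\eta)\Sigma_{\rm bad}$, and (3.5) completes the proof. ∎

## 4 The worst right-hand side

**Lemma 4.1** *Let $p$ be real, with $p(0)=1$ and $\deg p\le d$, where $d\ge1$. There is an oscillating $P$ of degree $d$ such that $|P|\le\max(1,|p|/\varepsilon)$ on $[\lambda_{\min},\lambda_{\max}]$ and $a(\tau)\ge k_0$. If $d<\alpha\le k\le k_0$, then $a(\sigma)=\alpha$ for some $\sigma\ge L/k$.*

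*Proof:* Maximize $P(0)$ over the polynomials of degree at most $d$ that satisfy the stated bound. By the weighted Chebyshev alternation theorem, the maximizer attains the bound with alternating signs at $d+1$ points. So it is oscillating. As $p/\varepsilon$ is admissible, $P(0)\ge\cosh L$, that is, $a(\tau)\ge k_0$. By continuity, $a(\sigma)=\alpha$ for some $\sigma\ge\tau$. Then $k\sigma\ge\sigma a(\sigma)\ge\tau a(\tau)\ge L$. ∎

**Theorem 4.1** *For each $0<\eta\le1/2$ there is a constant $C$, depending only on $\eta$, such that for every Hermitian positive definite $A$ with $\kappa>1$, every $L\ge1$ and every real $0<k\le k_0$,*
$$
(1-\eta)\,k\,e^{-C(D(k)+1/L)}\ \le\ K\ \le\ 1+\max\Big\{\frac k{1-\eta},\ k_0\,e^{1/L-D(k)/C}\Big\}. \tag{4.1}
$$

*Proof:* For the lower bound we may assume $K<(1-\eta)k$. Apply Lemma 4.1 with $d=K$ to a polynomial with $|p|\le\varepsilon$ on the spectrum. Then $v=0$ on $X$. So the $k$-thin intervals can serve as $\mathcal T$ in Lemma 3.3. Write $R=D(k)+1/L$.

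Choose $\sigma\ge L/k$ with $a(\sigma)=(1+\beta)K$. Case (i) gives $\log(1+\beta)\le CR$, so $R\ge c$.

If $K<\beta k$, choose instead $\sigma\ge L/k$ with $a(\sigma)=\beta k$. Case (ii) gives $K\ge\beta ke^{-CR}$. This inequality is trivial if $K\ge\beta k$. Since $R\ge c$, the factor $\beta$ is absorbed by enlarging $C$.

For the upper bound put $d=K-1$. We must show that
$$
D(k)\le C\Big(\log\frac{k_0}d+\frac1L\Big)\qquad\text{if }k\le(1-\eta)d. \tag{4.2}
$$
The min-max value in (2.1) at step $d$ exceeds $\varepsilon$. Divide the optimal polynomial by this value. By the alternation theorem, we get an oscillating $P$ whose points $s_j$ are eigenvalues, and $P(0)<\cosh L$. By symmetry and periodicity, every gap $G_j$ with $j\ge0$ meets $X$.

Take $\sigma=L/d$. Then $\tau\le\sigma\le L/k$ and $Q\le\log(k_0/d)$. Since $e^{-1.55}>1/5$, Lemma 3.1 shows that each $k$-thin interval either is $c$-heavy or has $|I|d<C$. The first kind contributes at most $CQ$ to $D(k)$, by Lemma 2.2. The second contributes at most $C/L$, by (2.3). ∎

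**Corollary 4.1** *(a) If $K\ge2$, then (1.1) holds with an absolute constant. In particular, along any family of such problems, $K$ is of order $k_0$ if and only if $\Phi$ is bounded.*

*(b) Along any sequence of problems with $L\to\infty$ and $k_0\to\infty$, we have $K/k_0\to1$ if and only if $D((1-\eta)k_0)\to0$ for every $0<\eta\le1/2$.*

*Proof:* (a) Take $\eta=1/2$. The lower bound in (4.1) gives the right half of (1.1). Inequality (4.2) with $k=(K-1)/2$ gives the left half.

(b) Sufficiency follows from the lower bound in (4.1) and $K<k_0+1$. For necessity, use (4.2) with $\eta/2$ in place of $\eta$. ∎

The criterion shows that a rather loose resemblance to Chebyshev nodes is enough to make CG run until either Meinardus' count or finite termination stops it.

**Corollary 4.2** *Fix $\Gamma\ge1$ and $0\le\gamma<1$. Suppose that the angles $0=\varphi_0<\dots<\varphi_n=\pi$ of the distinct eigenvalues satisfy*
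$$
|n\varphi_j/\pi-j|\le\Gamma j^\gamma,\qquad n(\varphi_j-\varphi_{j-1})\ge\Gamma^{-1}j^{-\Gamma}\qquad(1\le j\le n).
$$
*Then $K/\min(k_0,n)\to1$ as $L\to\infty$ and $\min(k_0,n)\to\infty$.*

*Proof:* Constants may now depend on $\Gamma$ and $\gamma$. Both hypotheses persist for the increasing enumeration of all of $X$. Put $k=\min(k_0,(1-\eta)n)$ and $\gamma'=(1+\gamma)/2$. For a dyadic $I$, let $q=n|I|/\pi$, $J=2+nt_I$ and $e=\Gamma J^\gamma$. Suppose $q\ge C_2J^{\gamma'}$ with $C_2$ large.

Then $I$ contains $q-O(e)$ consecutive points $\varphi_j$ with $j\le J$. If $|i-j|\ge4e$, then
$$
\log\frac{|I|}{|\varphi_i-\varphi_j|}\le\log\frac q{|i-j|}+\frac{4e}{|i-j|}.
$$
The other pairs form a fraction $O(e/q)$ of all pairs, and each contributes $O(\log J)$. So the mean over all pairs is at most $3/2+O(e\log J/q)<\log5$. The number of points is at least $(1-\eta)q$. Hence $I$ is not $k$-thin.

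By (2.3), $D(k)\le CL^{\gamma'-1}$. Now use (4.1) and $K\le\min(k_0,n)+1$, and let $\eta\to0$. ∎

**Remark 4.1** Frank's matrix and the model problem of [16] satisfy the hypotheses with $\gamma=0$. Their eigenvalues are $2-2\cos\theta_j$, with equally spaced $\theta_j$ that reach to within $O(1/n)$ of $0$ and $\pi$. Thus $\cos\varphi_j=\cos\theta_j+O(n^{-2})$, which gives $\varphi_j=\theta_j+O(1/n)$. Also the map from $\theta$ to $\varphi$ has derivative at least $1$.

## 5 A given right-hand side

Give each $t\in X$ the mass $\tilde\mu(\{t\})=\mu(\{\lambda(t)\})$, and put
$$
Z_m(I)=\int_{I^m}\prod_{i\ne j}\frac{|t_i-t_j|}{|I|}\,d\tilde\mu(t_1)\cdots d\tilde\mu(t_m)=m!\,\det(V\Omega V^T).
$$
Here $V$ is the rectangular Vandermonde matrix with $m$ rows and nodes $t/|I|$, $t\in X\cap I$, and $\Omega$ is the diagonal matrix of their masses. This is a local version of the Gram matrix used in [16].

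With $m=\lfloor k|I|/\pi\rfloor$, call $I$ *$k$-thin for $b$* if $m\ge2$ and $Z_m(I)<5^{-m(m-1)}$. Define $D_b(k)$ by (2.2) with these intervals.

**Lemma 5.1** *Suppose that $\mu$ has more than $d\ge1$ atoms, and let $w_j=\frac12(j+1)^{-2}$. There is an oscillating $P$ of degree $d$ such that $\int P^2d\mu\le2$ and $\int_{G_j}f^2d\tilde\mu\ge w_j$ for all $j\ge0$.*

*Proof:* The partitions $\lambda_{\min}=z_0\le z_1\le\dots\le z_{d+1}=\lambda_{\max}$ form a simplex, whose barycentric coordinates are the relative cell lengths. Put $p(\lambda)=\prod_{i=1}^d(1-\lambda/z_i)$ and
$$
e_j=\inf\Big\{e>0:\int_{[z_j,z_{j+1}]}(p^2/e^2-1)_+\,d\mu\le w_j\Big\},\qquad 0\le j\le d.
$$
This is a norm of the vector of values of $p\,\mathbf 1_{[z_j,z_{j+1}]}$ at the atoms. That vector depends continuously on the partition, because $p$ vanishes at the moving endpoints. Also $e_j=0$ if $z_j=z_{j+1}$, while $\max_ie_i>0$ always.

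So the closed sets $\{e_j=\max_ie_i\}$ cover the simplex, and the $j$th set misses the face on which the $j$th coordinate vanishes. By the Knaster–Kuratowski–Mazurkiewicz lemma [15], such sets have a common point. There all $e_j$ equal some $e>0$.

For $P=p/e$, the integral of $(P^2-1)_+$ over the $j$th cell equals $w_j$. Hence $P$ is oscillating, $\int P^2d\mu\le1+\sum w_j\le2$, and the last assertion holds for $j\le d$. It extends to larger $j$ by symmetry and periodicity. ∎

**Theorem 5.1** *For each $0<\eta\le1/2$ there are $c,C$, depending only on $\eta$, such that the following hold for every Hermitian positive definite $A$ with $\kappa>1$, every $b\ne0$ and every $L\ge1$.*

*(a) If $0<k\le k_0$ and $D_b(k)+1/L\le c$, then $K_b\ge(1-\eta)k$.*

*(b) If $k_0/4\le k\le(1-\eta)(K_b-1)$, then*
$$
D_b(k)\le C\Big(\log\frac{k_0}{K_b-1}+\frac{\log2L}L\Big).
$$

*Consequently, if $L\to\infty$ and $k_0\to\infty$, then $K_b/k_0\to1$ if and only if $D_b((1-\eta)k_0)\to0$ for every $0<\eta\le1/2$.*

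*Proof:* (a) Suppose $K_b<(1-\eta)k$, and put $d=\lfloor(1-\eta)k\rfloor$. Then $d\ge K_b\ge1$ and $d\ge k/4$. Apply Lemma 4.1 to the CG polynomial of step $K_b$. The resulting $P$ satisfies $\int P^2d\mu\le2$.

Let $I$ not be $k$-thin for $b$, with $m\ge10$. Since $k\ge1$,
$$
\int_I(1+f^2)\,d\tilde\mu\le3\max(1,|I|/\pi)\le3(m+1)\le2^{m-1}.
$$
So some $t_1,\dots,t_m\in I$ satisfy
$$
\prod_{i\ne j}\frac{|t_i-t_j|}{|I|}\ \prod_i\frac1{1+f(t_i)^2}\ge10^{-m(m-1)}.
$$
Both products are at most $1$, and $v\le\log(1+f^2)$. Hence these points have spread at least $1/10$, and the mean of $v$ over them is at most $m\log10\le4|I|d$.

Lemma 3.3(i), with $a(\sigma)=(1+\beta)d$, now gives $\log(1+\beta)\le C(D_b(k)+1/L)$. This is impossible for small $c$.

(b) Put $d=K_b-1$, so that $k_0/4\le d<k_0$. The error at step $d$ exceeds $\varepsilon$. So Lemma 5.1 applies, and its polynomial satisfies $P(0)<\sqrt2\cosh L\le\cosh(L+1)$. With $\sigma=L/d$, we have
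$$
\tau\le\sigma\le L/k,\qquad a(\sigma)\le8d,\qquad Q\le\log(k_0/d)+1/L.
$$

Fix a large absolute constant $N$. Then fix $c_2\le N^{-2}$ below the constant $c$ of Lemma 3.1, and a large $C_3$. Let $3I$ be the concentric triple of $I$. We discard three families of dyadic intervals and bound the sum of $|I|^2/r_I^2$ over each.

1. *Intervals with $|I|d\le C_3\log(2r_Id)$.* By (2.3), their sum is at most $C\log(2L)/L$.

2. *Intervals with $\int_{3I}v\ge c_2|I|^2d$.* Since $v$ is even, either $I$ or an adjacent dyadic interval of the same length is $(c_2/24)$-heavy. By Lemma 2.2, their sum is at most $CQ$.

3. *Other intervals containing a point $t$ with $v(t)>|I|d/1000$.* We claim that their sum is at most $CQ$.

To prove the claim, use $v(t+i|I|/N)\ge v(t)$ in (2.4). This gives
$$
T:=\frac1\pi\int_{s\notin3I}\frac{v(s)\,ds}{(s-t)^2}\ge\Big(\frac N{1000}-2\Big)d.
$$
On the box $W_I=\{x\in I,\ |I|/4<y<|I|/2\}$,
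$$
\operatorname{Re}\Theta'=d+\frac1\pi\int_{\mathbb R}v(s)\frac{(s-x)^2-y^2}{((s-x)^2+y^2)^2}\,ds\ge\frac T{10}.
$$
Indeed, the kernel is at least $-16/|I|^2$ on $3I$, and at least $\frac1{10}(s-t)^{-2}$ elsewhere. On $W_I$ we also have $|\Theta+iM|\le Cr_Id$ and $|z+i\sigma|\ge r_I/4$. So $|F'|\ge1/r_I$ there, if $N$ is large enough. The boxes have disjoint interiors and area $|I|^2/4$. Lemma 2.1(b) proves the claim.

It remains to show that any other $I$ is not $k$-thin for $b$. Let $m=\lfloor k|I|/\pi\rfloor\ge2$, and take the $m$ gaps given by Lemma 3.1. Their indices satisfy $j\le Cr_Id$, by Lemma 2.1(c). Since $|f|\le e^v$, Lemma 5.1 gives
$$
-\log\tilde\mu(G_j)\le\frac{|I|d}{500}+C\log(2r_Id)\le\frac{m-1}{20}.
$$
The last step uses $k\ge d/4$ and the choice of $C_3$. Integrating only over the product of these gaps, we get $Z_m(I)\ge e^{-1.6m(m-1)}\ge5^{-m(m-1)}$. This proves (b).

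The final equivalence follows as in Corollary 4.1(b). ∎

## 6 Concluding Remarks

For the worst right-hand side, the belief that the hard cases for CG resemble Chebyshev nodes is correct in both directions, provided that resemblance is measured by (2.2). The spectrum must contain a well spread set of comparable density on all dyadic intervals outside a family of bounded weighted size. Additional eigenvalues are irrelevant. The weight in (2.2) treats all dyadic scales of angles between $L/k$ and $1$ alike, so hardness depends on parts of the spectrum that a limit distribution does not see.

The same results hold for the residual norm of MINRES on positive definite systems, with $\mu(\{\lambda\})=\|\Pi_\lambda b\|_2^2/\|b\|_2^2$.

There are three limitations. We have not computed the constants. The constants on the two sides of (1.1) differ, so when $\Phi$ is unbounded we determine the order of $\log(k_0/K)$ and not that of $K$. For a given right-hand side, we characterize when $K_b/k_0\to1$, but we do not prove an analogue of (1.1).

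## References

[1] V. V. Andrievskii, *The highest smoothness of the Green function implies the highest density of a set*, Ark. Mat., 42 (2004), pp. 217–238.

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] B. Beckermann and T. Helart, *On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients*, arXiv:1707.07871, 2017.

[4] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[5] ——, *On the sharpness of an asymptotic error estimate for conjugate gradients*, BIT, 41 (2001), pp. 856–867.

[6] M. Benedicks, *Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$*, Ark. Mat., 18 (1980), pp. 53–72.

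[7] A. Beurling and P. Malliavin, *On the closure of characters and the zeros of entire functions*, Acta Math., 118 (1967), pp. 79–93.

[8] L. Carleson and V. Totik, *Hölder continuity of Green's functions*, Acta Sci. Math. (Szeged), 70 (2004), pp. 557–608.

[9] T. Carroll and S. J. Gardiner, *Lipschitz continuity of the Green function in Denjoy domains*, Ark. Mat., 46 (2008), pp. 271–283.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[11] A. Eremenko and P. Yuditskii, *Comb functions*, Contemp. Math., 578 (2012), pp. 99–118.

[12] W. L. Frank, *Solution of linear systems by Richardson's method*, J. ACM, 7 (1960), pp. 274–286.

[13] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–194.

[14] P. Kargaev and E. Korotyaev, *Effective masses and conformal mappings*, Comm. Math. Phys., 169 (1995), pp. 597–625.

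[15] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe*, Fund. Math., 14 (1929), pp. 132–137.

[16] R.-C. Li, *A note on hard cases for conjugate gradient method*, Technical Report 06-01, Department of Mathematics, University of Kentucky, 2005.

[17] ——, *On Meinardus' examples for the conjugate gradient method*, Math. Comp., 77 (2008), pp. 335–352.

[18] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numer. Math., 5 (1963), pp. 14–23.

[19] A. Poltoratski, *Spectral gaps for sets and measures*, Acta Math., 208 (2012), pp. 151–209.

[20] ——, *A problem on completeness of exponentials*, Ann. of Math., 178 (2013), pp. 983–1016.

[21] H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, Cambridge, 1992.
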